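\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LC}{\operatorname{Conv_{ld}}(\R^n)}
\newcommand{\D}{\mathrm{D}^2}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\err}{\triangle_p(u,P^c_{(m)},\omega)}
\newcommand{\Zup}{\overline{Z}}
\newcommand{\Zlo}{\underline{Z}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\MA}{MA}

\title{Asymptotic Weighted Approximation of\\ Convex Functions of Arbitrary Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known asymptotic formula for approximating a convex function of $n$ variables from below by the maximum of $m$ affine functions gives the value zero when the Hessian is singular. We find the formula that replaces it. For every Lipschitz convex function of rank $k$ with compact domain, the weighted $p$-th power error multiplied by $m^{2p/k}$ converges, provided that $p(n-k-1)<k$. No smoothness is assumed, and the threshold for $p$ is sharp. The limit is an integral over the gradient image of a quantization constant attached to a family of quadratic forms. In general, this constant cannot be replaced by Zador's.
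\end{abstract}

\section{Introduction}
Let $C\subset\R^{n+1}$ be a convex body with generalized Gaussian curvature $\kappa_C$, and let
\[
\Omega(C)=\int_{\bd C}\kappa_C(x)^{\frac1{n+2}}\dif\cH^n(x)
\]
be its \emph{affine surface area}. For $C$ of class $C^2_+$, Gruber \cite{Gr93} proved that the least volume of $P\setminus C$, over polytopes $P\supset C$ with at most $m$ facets, is asymptotic to a dimensional constant times $\Omega(C)^{(n+2)/n}m^{-2/n}$. B\"or\"oczky \cite{Bo} extended this to all bodies of class $C^2$, and Ludwig \cite{Lu} to all planar convex bodies. A body of class $C^2$ has positive affine surface area, so its order of approximation is always $m^{-2/n}$. For convex functions the situation is different, since their Hessian may be singular everywhere.

Following \cite{BL}, write $\LC$ for the set of convex functions $u:\R^n\to(-\infty,+\infty]$ whose domain $X=\dom u$ is compact and which are Lipschitz on $\interior X$. We always assume that $\interior X\neq\emptyset$. A \emph{minorant} is an affine function $\psi\le u$, and $P^c_{(m)}$ is the class of maxima of at most $m$ minorants. For $p>0$ and continuous $\omega:\R^{n+1}\to[0,\infty)$, put
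\[
\err=\inf_{l\in P^c_{(m)}}\int_X(u-l)^p\,w\dif x,\qquad w(x)=\omega(x,u(x)).
\]
Ba\^eta \cite{Ba} showed that if $u$ is of class $C^2_+$ in $\interior X$ and $\omega>0$, then
\begin{equation}\label{baeta}
\lim_{m\to\infty}m^{\frac{2p}n}\err=\frac{\delta_{p,n}}{2^p}\Big(\int_X(\det\D u)^{\frac p{n+2p}}w^{\frac n{n+2p}}\dif x\Big)^{\frac{n+2p}n},
\end{equation}
where $\delta_{p,n}$ is Zador's constant. The unweighted case $p=1$ for smooth strongly convex functions appears in the work of Gaubert, McEneaney and Qu \cite{GMQ}. Boutoille and Pag\`es \cite{BP} obtained a formula of this type for more general measures, in the language of Bregman divergences and again for positive definite Hessians. A link with the quantization of Monge--Amp\`ere measures is studied in \cite{BM}. When $\det\D u\equiv0$, the right-hand side of \eqref{baeta} vanishes and identifies neither the order nor the constant. This happens for all solutions of the homogeneous Monge--Amp\`ere equation, for instance for convex envelopes of boundary data.

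Our aim is a formula that covers every degree of degeneracy. The \emph{rank} of $u$ is the least $k\in\{0,\dots,n\}$ such that each point of $\interior X$ is the center of an $(n-k)$-dimensional ball on which $u$ is affine. For $u$ of class $C^2$, this is the maximal rank of $\D u$ (Lemma~\ref{rank}).

Let $1\le k\le n$ and let $u$ have rank at most $k$. Denote by $R$ the set of points of $\interior X$ at which $u$ is twice differentiable with a Hessian of rank $k$, and put $\Sigma=\nabla u(R)$. For $\xi\in\Sigma$, the \emph{leaf}
\[
F_\xi=\{x\in\interior X:\ \xi\in\partial u(x)\}
\]
is the intersection of $\interior X$ with an $(n-k)$-plane. Let $T_\xi$ be the $k$-dimensional subspace orthogonal to it. For $x\in F_\xi\cap R$, let $[\D u(x)]_k$ be the product of the non-zero eigenvalues of $\D u(x)$, and let $q_x$ be the quadratic form of $(\D u(x)|_{T_\xi})^{-1}$. We define $\nu_\xi$ as the image under $x\mapsto q_x$ of the measure
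\[
\frac{w(x)}{[\D u(x)]_k}\dif\cH^{n-k}(x)\qquad\text{on }F_\xi\cap R.
\]
Call a finite Borel measure $\nu$ \emph{admissible} if it is carried by a bounded set of positive definite forms on a $k$-dimensional Euclidean space $T$. For a bounded measurable set $B\subset T$ and a unit cube $Q\subset T$, put
\begin{align*}
E_m(\nu,B)&=\inf_{S\subset T,\ \#S\le m}\ \int\!\!\int_B\min_{s\in S}q(y-s)^p\dif y\dif\nu(q),\\
\delta_p(\nu)&=\lim_{m\to\infty}m^{\frac{2p}k}E_m(\nu,Q).
\end{align*}
We will see that this limit exists, that $\nu_\xi$ is admissible for $\cH^k$-almost every $\xi$, and that
\[
Z_{p,k}(u,\omega)=\int_\Sigma\delta_p(\nu_\xi)^{\frac k{k+2p}}\dif\cH^k(\xi)
\]
is well defined.

\begin{teo}\label{main}
Let $u\in\LC$ have rank at most $k$, where $1\le k\le n$, and let $\omega$ be continuous and non-negative. If $p>0$ and $p(n-k-1)<k$, then $Z_{p,k}(u,\omega)$ is finite and
\begin{equation}\label{formula}
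\lim_{m\to\infty}m^{\frac{2p}k}\err=\frac1{2^p}\,Z_{p,k}(u,\omega)^{\frac{k+2p}k}.
\end{equation}
\end{teo}

There is no restriction on $p$ when $k\ge n-1$. For $k=n$ the leaves are points and \eqref{formula} reduces to \eqref{baeta}, so Theorem~\ref{main} contains the main theorem of \cite{Ba}. Our concern is the range $k<n$. There, \eqref{formula} is not an instance of Zador's theorem on a $k$-dimensional Riemannian manifold \cite{Gr04}. A minorant touches $u$ along a whole leaf, so a single set of slopes has to serve all the forms $q_x$ of that leaf. Already for $k=2$ this makes the constant strictly larger than Zador's (Proposition~\ref{strict}).

For non-smooth functions the limit may be zero, as it is for piecewise affine ones. Mild regularity excludes this, and Theorem~\ref{main} then gives the exact order.

\begin{cor}\label{exact}
Let $u\in\LC$ be non-affine in $\interior X$ with locally Lipschitz gradient there, let $k$ be the essential maximum of the rank of $\D u$, and let $\omega>0$. If $p(n-k-1)<k$, then \eqref{formula} holds and the limit is positive and finite.
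\end{cor}

Above the threshold, the boundary of $X$ can dominate the error.

\begin{teo}\label{sharp}
Let $k\ge1$ and $p(n-k-1)>k$. Every $u\in\LC$ of rank at most $k$ satisfies
\[
\err=O\big(m^{-\frac{2(p+1)}{n-1}}\big).
\]
For every $\varepsilon>0$ there are $c>0$ and $u\in\LC$ of rank $k$ with $0<Z_{p,k}(u,1)<\infty$ and
\[
\triangle_p(u,P^c_{(m)},1)\ge c\,m^{-\frac{2(p+1)}{n-1}-\varepsilon}\qquad\text{for all }m.
\]
In particular, \eqref{formula} fails for this function if $\varepsilon$ is small.
\end{teo}

We do not decide the case $p(n-k-1)=k$. Section~\ref{frame} gives conditions under which \eqref{formula} holds for larger $p$, as well as explicit bounds for the limit.

\section{Preliminaries}
Throughout, $\alpha=k/(k+2p)$, $V_j$ is $j$-dimensional volume, and $B^j$ is the closed unit ball of $\R^j$. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $m$ or on the scales $t,\tau,\eta$ used below.

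\paragraph{Zador's Theorem.}
Zador's constant \cite{Za} is $\delta_{p,k}=\delta_p(\nu)$, where $\nu$ is the unit mass at the form $\|y\|^2$ on $\R^k$. Since $m$ balls of radius $r$ cover a volume of at most $mV_k(B^k)r^k$, integration in $r$ gives the classical bound
\begin{equation}\label{ball}
\delta_{p,k}\ge\alpha\,V_k(B^k)^{-2p/k}.
\end{equation}

For a non-negative, non-increasing sequence $e=(e_m)$, let $\overline z(e)$ and $\underline z(e)$ be the upper and lower limits of $(m^{2p/k}e_m)^\alpha$. H\"older's inequality gives, for $a_i\ge0$,
\begin{equation}\label{holder}
\inf\Big\{\sum_i a_i^{1/\alpha}\tau_i^{-2p/k}:\ \tau_i>0,\ \sum_i\tau_i\le1\Big\}=\Big(\sum_ia_i\Big)^{1/\alpha}.
\end{equation}
Suppose that $e_{i+j}\le e'_i+e''_j$ for all $i,j$. Letting $i,j\to\infty$ in a fixed ratio, and then optimizing the ratio by \eqref{holder}, we obtain
\begin{equation}\label{sub}
\overline z(e)\le\overline z(e')+\overline z(e''),\qquad \underline z(e)\le\underline z(e')+\overline z(e'').
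\end{equation}
The next lemma adapts the subdivision and random coding arguments known for a single norm \cite{Za,GL}.

\begin{lema}\label{zador}
Let $\nu,\nu'$ be admissible. The limit $\delta_p(\nu)$ exists, and for every bounded measurable $B\subset T$,
\begin{equation}\label{zadorB}
\lim_{m\to\infty}m^{\frac{2p}k}E_m(\nu,B)=\delta_p(\nu)V_k(B)^{1/\alpha}.
\end{equation}
Moreover, with $I(\nu)=\int(\det q)^{p/k}\dif\nu(q)$,
\begin{gather}
\delta_p(\nu)^\alpha\le\delta_p(\nu+\nu')^\alpha\le\delta_p(\nu)^\alpha+\delta_p(\nu')^\alpha,\label{nusub}\\
\delta_{p,k}I(\nu)\le\delta_p(\nu)\le\Gamma\big(2+\tfrac{2p}k\big)\,\delta_{p,k}I(\nu).\label{nubound}
\end{gather}
The first inequality in \eqref{nubound} is an equality if $\nu$ is carried by the multiples of one form.
\end{lema}

\begin{proof}
Dividing $Q$ into $j^k$ cubes gives $E_{j^km}(\nu,Q)\le j^{-2p}E_m(\nu,Q)$. By monotonicity in $m$, the sequence $m^{2p/k}E_m(\nu,Q)$ therefore converges to its infimum. Scaling gives \eqref{zadorB} for all cubes homothetic to $Q$.

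Fix such a cube $Q_0\supset B$, and write $\overline z(B)$, $\underline z(B)$ for the limits associated with $E_m(\nu,B)$. A regular grid shows that $\overline z(B')\le CV_k(B')^\alpha$ for $B'\subset Q_0$. For every $\eta>0$, the set $B$ is covered by finitely many cubes of total volume at most $V_k(B)+\eta$ and a subset of $Q_0$ of volume at most $\eta$. Hence $\overline z(B)\le\delta_p(\nu)^\alpha V_k(B)$ by \eqref{sub}. Applying this to $Q_0\setminus B$ and using \eqref{sub} again, we get
\[
\delta_p(\nu)^\alpha V_k(Q_0)\le\underline z(B)+\delta_p(\nu)^\alpha V_k(Q_0\setminus B).
\]
This proves \eqref{zadorB}, and shows that the choice of $Q$ is irrelevant. Monotonicity and \eqref{sub} give \eqref{nusub}.

By \eqref{zadorB} and a linear substitution, the unit mass at $q$ has the constant $\delta_{p,k}(\det q)^{p/k}$. Since the limit is an infimum,
\begin{equation}\label{single}
m^{\frac{2p}k}\int_Q\min_{s\in S}q(y-s)^p\dif y\ge\delta_{p,k}(\det q)^{p/k}\qquad\text{whenever }\#S\le m.
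\end{equation}
This gives the lower bound in \eqref{nubound}. Proportional forms have the same optimal sets, which gives the case of equality.

For the upper bound, take $m$ independent uniform points $s_i\in Q$. For $y\in\interior Q$, the probability that $m^{2/k}\min_iq(y-s_i)>r^2$ tends to $\exp(-V_k(B^k)r^k/\sqrt{\det q})$. The corresponding limit law of $m^{2p/k}\min_iq(y-s_i)^p$ has mean
\[
\Gamma\big(1+\tfrac{2p}k\big)V_k(B^k)^{-2p/k}(\det q)^{p/k}.
\]
After adding a grid of at most $\eta m$ points, the rescaled integrand is bounded uniformly in $m,y,q$. Bounded convergence yields
\[
\delta_p(\nu)\le(1+\eta)^{2p/k}\,\Gamma\big(1+\tfrac{2p}k\big)V_k(B^k)^{-2p/k}I(\nu).
\]
Let $\eta\to0$ and use \eqref{ball}.
\end{proof}

\paragraph{Convex functions.}
Replacing $u\in\LC$ by its lower semicontinuous hull changes neither the minorants nor the integrals. We therefore assume that $u$ is $L$-Lipschitz on $X$. We put $d(x)=\dist(x,\R^n\setminus X)$. This function is concave on $X$, and $V_n(\{x\in X:d(x)\le t\})\le Ct$.

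By Aleksandrov's theorem (see \cite[Chapter 13]{RW}), a convex function is twice differentiable at almost every interior point $x$ of its domain. We use this in the form
\[
\partial u(x+y)\subset\nabla u(x)+\D u(x)y+o(\|y\|)B^n,
\]
which implies the second order Taylor formula at $x$. We apply the area formula to maps that have a first order expansion at each point of a measurable set, relative to that set. This is legitimate because the set splits into countably many parts on which the map is Lipschitz \cite[3.1.8 and 3.2.5]{Fe}.

For $x\in X$ and $t\ge0$, consider the compact, origin-symmetric convex set
\[
M(x,t)=\{y\in\R^n:\ u(x+y)+u(x-y)-2u(x)\le t\}.
\]
If a minorant $\psi$ touches $u$ at $x$, then
\begin{equation}\label{osc}
0\le u-\psi\le t\qquad\text{on }x+M(x,t).
\end{equation}
The rank of $u$ is at most $k$ if and only if $\dim M(x,0)\ge n-k$ for all $x\in\interior X$.

The next two lemmas are versions of classical facts on ruled hypersurfaces and on the support of curvature measures; compare \cite{HN} and \cite[Section 4.5]{Sc}. We write $\MA(u;A)=V_n(\partial u(A))$.

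\begin{lema}\label{leaf}
Let $u$ have rank at most $k$, let $x\in R$ and let $\xi=\nabla u(x)$. Then $F_\xi=(x+\ker\D u(x))\cap\interior X$. The only minorant that touches $u$ at a point of $F_\xi$ is the tangent function at $x$. In particular, different leaves are disjoint.
\end{lema}

\begin{proof}
Let $\psi$ be the tangent function at $x$, so that $F_\xi=\{u=\psi\}\cap\interior X$. If $x'\in F_\xi$, then $u$ is affine on $[x,x']$, and so $x'-x\in\ker\D u(x)$. On some $(n-k)$-ball centered at $x'$, the function $u-\psi$ is affine and non-negative. It vanishes at the center, hence on the ball. Thus $F_\xi$ is open and closed in $(x+\ker\D u(x))\cap\interior X$, and the two sets coincide. For the same reason, a minorant that touches $u$ at one point of $F_\xi$ touches it on all of $F_\xi$, and in particular at $x$.
\end{proof}

\begin{lema}\label{rank}
If $\MA(u;\interior X)=0$, then $u$ has rank at most $n-1$. If $\nabla u$ is locally Lipschitz in $\interior X$, then the rank of $u$ is the essential maximum of the rank of $\D u$.
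\end{lema}

\begin{proof}
Suppose that the rank of $u$ exceeds $k$. There are $x\in\interior X$ and a $(k+1)$-dimensional subspace $H$ with $H\cap M(x,0)=\{0\}$. Then $(x,u(x))$ is an extreme point of the epigraph of $u|_{x+H}$. By Straszewicz's theorem \cite[Theorem 18.6]{Ro}, it is a limit of exposed points. Hence there are an affine function $\psi$ and a closed $(k+1)$-ball in $(x+H)\cap\interior X$ such that $u-\psi$ is smaller at the center than everywhere on the boundary sphere. This property survives small translations of the ball and small changes of the slope of $\psi$. So for all $x'$ near $x$, the subgradients of $u|_{x'+H}$ at points of $\interior X$ fill a $(k+1)$-ball.

For $k=n-1$, this proves the first claim. If $\nabla u$ is locally Lipschitz, the area formula and Fubini's theorem show that $\D u$ has rank greater than $k$ on a set of positive measure. Conversely, $M(x,0)\subset\ker\D u(x)$ wherever the Hessian exists.
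\end{proof}

The sets $M(x,t)$ are functional Macbeath regions, and they have the covering property found by Ewald, Larman and Rogers \cite{ELR}.

\begin{lema}\label{mac}
Let $x\in\interior X$, $t>0$ and $x'\in x+\frac14M(x,t)$. Then
\[
\tfrac12M(x,t)\subset M(x',t)\subset2M(x,t).
\]
If $0<\kappa\le\frac15$ and $V_n(M(\cdot,t))$ has a positive lower bound on $A\subset\interior X$, then there are finitely many $x_i\in A$ such that the sets $x_i+\kappa M(x_i,t)$ are disjoint and the sets $x_i+5\kappa M(x_i,t)$ cover $A$.
\end{lema}

\begin{proof}
We may assume that $u\ge0=u(x)$. Write $x'=x+v/4$ with $u(x\pm v)\le t$. Convexity and the identities
\[
x'\pm\tfrac34y=\tfrac14(x+v)+\tfrac34(x\pm y),\qquad x\pm\tfrac45y=\tfrac15(x-v)+\tfrac45(x'\pm y)
\]
give $\frac34M(x,t)\subset M(x',\frac54t)$ and $\frac45M(x',t)\subset M(x,\frac85t)$. The first claim follows, since $M(\cdot,at)\subset aM(\cdot,t)$ for $a\ge1$.

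For the second claim, take a maximal disjoint family. If $x+\kappa M(x,t)$ meets $x_i+\kappa M(x_i,t)$, then $M(x,t)\subset4M(x_i,t)$, and so $x\in x_i+5\kappa M(x_i,t)$.
\end{proof}

\section{A General Framework and Applications}\label{frame}
In this section $u\in\LC$ has rank at most $k$. We obtain Theorem~\ref{main} by combining a dominated convergence principle with a pointwise estimate.

\begin{teo}\label{dominated}
Let $p>0$. Suppose that there are $l_m\in P^c_{(m)}$ and a measurable function $g$ such that, for all large $m$,
\[
u-l_m\le m^{-2/k}g\quad\text{on }\interior X,\qquad \int_Xg^pw\dif x<\infty.
\]
Then $Z_{p,k}(u,\omega)$ is finite and \eqref{formula} holds. If $\omega>0$ and $V_n(R)>0$, then the limit is positive.
\end{teo}

\begin{teo}\label{pointwise}
Let $\gamma\ge0$ and $k(1+\gamma)\ne n-1$. For every small $\tau>0$ there is a maximum $l$ of at most $C\tau^{-\frac12\max\{k(1+\gamma),\,n-1\}}$ minorants with
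\[
u-l\le C\tau\min\{1,(\tau/d)^\gamma\}\qquad\text{on }\interior X.
\]
In particular, if $k\gamma>n-k-1$, then for all large $m$ there is $l_m\in P^c_{(m)}$ with $u-l_m\le Cm^{-2/k}d^{-\gamma}$.
\end{teo}

The restriction on $p$ can be relaxed if $u$ or the weight behaves well at $\bd X$.

\begin{cor}\label{allp}
Formula \eqref{formula} holds, with a finite limit, in each of the following cases.
\begin{itemize}
\item[(i)] $w\le Cd^\beta$ on $X$ for some $\beta\ge0$, and $p(n-k-1)<k(1+\beta)$.
\item[(ii)] $u|_X$ extends to a convex function of rank at most $k$ on an open convex neighborhood of $X$, and $p>0$ is arbitrary.
\end{itemize}
\end{cor}

To estimate the limit, consider the explicit functional
\[
W_{p,k}(u,\omega)=\int_\Sigma\Big(\int_{F_\xi\cap R}[\D u]_k^{-\frac{k+p}k}\,w\dif\cH^{n-k}\Big)^{\frac k{k+2p}}\dif\cH^k(\xi).
\]
The inner integral is $I(\nu_\xi)$, so \eqref{nubound} gives
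\begin{equation}\label{explicit}
\delta_{p,k}W_{p,k}^{1/\alpha}\le Z_{p,k}^{1/\alpha}\le\Gamma\big(2+\tfrac{2p}k\big)\,\delta_{p,k}W_{p,k}^{1/\alpha}.
\end{equation}
The first inequality is an equality for $k=1$ and for $k=n$. In the latter case, the substitution $\xi=\nabla u(x)$ turns $W_{p,n}$ into the integral in \eqref{baeta}. Since $\delta_{p,1}=4^{-p}/(2p+1)$, Theorem~\ref{main} and Lemma~\ref{rank} yield the following result on the homogeneous Monge--Amp\`ere equation.

\begin{cor}
Let $n\ge2$, and let $u\in\LC$ satisfy $\MA(u;\interior X)=0$. Then \eqref{formula} holds with $k=n-1$ for every $p>0$. For $n=2$, the limit of $m^{2p}\err$ is
\[
\frac1{8^p(2p+1)}\bigg(\int_\Sigma\Big(\int_{F_\xi\cap R}\frac{w}{(\Delta u)^{p+1}}\dif\cH^1\Big)^{\frac1{2p+1}}\dif\cH^1(\xi)\bigg)^{2p+1}.
\]
\end{cor}

In rank two we can say exactly when Zador's constant suffices.

\begin{prop}\label{strict}
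Let $k=2$, $\omega>0$ and $W_{p,2}(u,\omega)<\infty$. The first inequality in \eqref{explicit} is an equality if and only if, for $\cH^2$-almost every $\xi\in\Sigma$, the Hessians at the points of $F_\xi\cap R$ are proportional to each other.
\end{prop}

For example, the inequality is strict for $u(x)=x_1^2+x_2^2/x_3$ on $[-1,1]^2\times[1,2]$.

\section{Proof of Theorem \ref{dominated}}\label{proofdom}
For measurable $A\subset\interior X$, put
\[
e_m(A)=2^p\inf_{l\in P^c_{(m)}}\int_A(u-l)^pw\dif x,
\]
and let $\Zup(A)$, $\Zlo(A)$ be the upper and lower limits of $(m^{2p/k}e_m(A))^\alpha$. We have to show that both equal $Z_{p,k}(u,\omega)$ for $A=\interior X$.

Both set functions are monotone, and the hypothesis gives
\begin{equation}\label{small}
\Zup(A)\le\Big(2^p\int_Ag^pw\dif x\Big)^\alpha<\infty.
\end{equation}
By \eqref{sub}, $\Zup$ is finitely subadditive. Applying \eqref{small} to the part of a countable union not covered by its first $N$ members, we see that $\Zup$ is countably subadditive. It vanishes on null sets.

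\begin{lema}\label{super}
Let $A_1,\dots,A_r\subset\interior X$ be compact, and suppose that no minorant touches $u$ on two of these sets. Then $\Zlo(\bigcup_iA_i)\ge\sum_i\Zlo(A_i)$.
\end{lema}

\begin{proof}
We may assume that all $\Zlo(A_i)$ are positive. The minorants that come within $1$ of $u$ somewhere on $\bigcup_iA_i$ form a compact set. Hence, for some $\eta>0$, no minorant comes within $\eta$ of $u$ on two of the sets. Fix $m_0$ minorants whose maximum is within $\eta$ of $u$ on $\bigcup_iA_i$. If we add them to any $m$ minorants, each function in the resulting family attains the maximum on at most one $A_i$. Thus
\[
e_m\Big(\bigcup_iA_i\Big)\ge\sum_ie_{m_i}(A_i)\qquad\text{for some $m_i$ with }\sum_im_i\le m+m_0.
\]
The left-hand side tends to zero, so every $m_i$ tends to infinity. Now apply \eqref{holder}.
\end{proof}

\begin{lema}\label{lowrank}
We have $\Zup(\interior X\setminus R)=0$.
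\end{lema}

\begin{proof}
At almost every $x\in\interior X\setminus R$, the Hessian exists and has rank less than $k$. Fix such an $x$. The set $M(x,0)$ contains a centered ball of some $(n-k)$-dimensional subspace $H\subset\ker\D u(x)$. The set $\{y\in H^\perp:y\cdot\D u(x)y<1\}$ has infinite $k$-volume, and each compact subset of it lies in $t^{-1/2}M(x,t)$ for small $t$. By convexity of $M(x,t)$,
\[
t^{-k/2}V_n(M(x,t))\to\infty\qquad\text{as }t\to0.
\]
By Egorov's theorem, $\interior X\setminus R$ is, up to a null set, a countable union of sets $A$ on which this convergence is uniform along $t=2^{-j}$. Lemma~\ref{mac} with $\kappa=\frac15$ covers such a set by $o(t^{-k/2})$ sets $x_i+M(x_i,t)$. By \eqref{osc}, as many minorants approximate $u$ within $t$ on $A$. Hence $\Zup(A)=0$, and countable subadditivity completes the proof.
\end{proof}

\paragraph{Coordinates for the leaves.}
We use partial Legendre transforms, the classical device for linearizing the homogeneous Monge--Amp\`ere equation (see, e.g., \cite{RZ}). A \emph{chart} consists of a splitting of the coordinates, $x=(y,z)\in\R^k\times\R^{n-k}$, and affinely independent rational points $z_0,\dots,z_{n-k}$ in the projection of $\interior X$ to $\R^{n-k}$. For $k=n$, the space $\R^0$ carries the unit mass. Enumerate the charts, and assign each leaf to the first chart for which it meets all the planes $\{z=z_j\}$. Every leaf is assigned to some chart, and it is then a graph over an open subset of $\R^{n-k}$.

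Fix a chart. By Lemma~\ref{leaf}, the points of $R$ whose leaves are assigned to it form a Borel set. The image $P\subset\R^k$ of this set under $\nabla_yu$ is analytic, hence Lebesgue measurable. Let $b_j(z)$ be the barycentric coordinates with respect to the points $z_j$, and define Lipschitz convex functions on $\R^k$ by
\[
\varphi_j(\theta)=\max_y\,\big(\theta\cdot y-u(y,z_j)\big).
\]
Suppose that a leaf of the chart has slope $\theta$ in the variable $y$ and passes through the points $(y_j,z_j)$. Then $y_j\in\partial\varphi_j(\theta)$, and the tangent function equals $\theta\cdot y-\varphi_j(\theta)$ on $\{z=z_j\}$. This function and its gradient are therefore
\[
\psi_\theta(y,z)=\theta\cdot y-\sum_jb_j(z)\varphi_j(\theta),\qquad \xi(\theta)=\Big(\theta,-\sum_j\varphi_j(\theta)\nabla b_j\Big).
\]
So the leaves of the chart correspond bijectively to the points of $P$, and $\Sigma$ is the disjoint union, over all charts, of the Lipschitz graphs $\xi(P)$.

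Let $P'\subset P$ be a Borel set of full measure consisting of density points of $P$ at which all $\varphi_j$ are twice differentiable. For $\theta\in P'$, put
\[
\Psi(\theta,z)=\Big(\sum_jb_j(z)\nabla\varphi_j(\theta),\,z\Big),\qquad q_{\theta,z}=\sum_jb_j(z)\D\varphi_j(\theta),
\]
where we identify symmetric matrices with quadratic forms. The leaf of $\theta$ is parametrized by $\Psi(\theta,\cdot)$ on the bounded open convex set $D_\theta=\{z:\Psi(\theta,z)\in\interior X\}$. For $\theta,\theta'\in P'$, $z\in D_\theta$ and $x=\Psi(\theta,z)$, we have $u(x)=\psi_\theta(x)$, and hence
\begin{equation}\label{taylor}
\begin{aligned}
u(x)-\psi_{\theta'}(x)&=\sum_jb_j(z)\big(\varphi_j(\theta')-\varphi_j(\theta)-\nabla\varphi_j(\theta)\cdot(\theta'-\theta)\big)\\
&=\tfrac12q_{\theta,z}(\theta'-\theta)+o(\|\theta'-\theta\|^2).
\end{aligned}
\end{equation}
Since $\theta$ is a density point, $q_{\theta,z}$ is positive semidefinite. If $u$ is twice differentiable at $x$, we may differentiate the identity $\nabla_yu(\Psi(\theta',z))=\theta'$ at $\theta$ along $P'$. This gives
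\begin{equation}\label{inverse}
\D_{yy}u(x)\,q_{\theta,z}=\mathrm{Id},
\end{equation}
and in particular $x\in R$. Every leaf contains such a point. As $q_{\theta,z}$ is affine in $z$ and semidefinite on the open set $D_\theta$, it is positive definite for all $z\in D_\theta$.

Thus $\Psi$ is injective on $\{(\theta,z):\theta\in P',\,z\in D_\theta\}$ and has the positive Jacobian $\det q_{\theta,z}$. By the area formula and Fubini's theorem, we may remove a null set from $P'$ so that $\Psi(\theta,z)\in R$ for every $\theta\in P'$ and almost every $z\in D_\theta$. The points of $R$ on the leaves with $\theta\in P\setminus P'$ form a null set. Indeed, on each plane $\{z=\text{const}\}$, the map $\nabla_yu$ has an invertible derivative at these points and sends them into a null set.

For $\theta\in P'$, define
\[
f(\theta,z)=w(\Psi(\theta,z))\det q_{\theta,z}\quad\text{for }z\in D_\theta,\qquad f(\theta,z)=0\quad\text{otherwise}.
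\]
Let $\mu_\theta$ be the image of $f(\theta,z)\dif z$ under $z\mapsto q_{\theta,z}$. This measure is admissible, and we put $\vartheta(\theta)=\delta_p(\mu_\theta)^\alpha$.

We now compare $\mu_\theta$ with $\nu_\xi$, where $\xi=\xi(\theta)$. Write the leaf as $y=a+Gz$, with $G=\sum_j\nabla\varphi_j(\theta)(\nabla b_j)^T$. The derivative of $\xi(\cdot)$ at $\theta$ is the map $Ns=(s,-G^Ts)$ from $\R^k$ onto $T_\xi$. Its Jacobian
\[
J=\det(\mathrm{Id}+GG^T)^{1/2}=\det(\mathrm{Id}+G^TG)^{1/2}
\]
is also the Jacobian of $\Psi(\theta,\cdot)$. At $x=\Psi(\theta,z)\in R$, the Hessian has kernel $\ker N^T$, so \eqref{inverse} gives $\D u(x)=Nq_{\theta,z}^{-1}N^T$. Consequently,
\[
q_x\circ N=q_{\theta,z},\qquad[\D u(x)]_k=J^2/\det q_{\theta,z}.
\]
It follows that $\nu_\xi$ is admissible and that $E_m(\nu_\xi,NB)=E_m(\mu_\theta,B)$. By \eqref{zadorB}, we get $\delta_p(\nu_\xi)^\alpha J=\vartheta(\theta)$. The function $\vartheta$ is measurable by Proposition~\ref{local} below, and the area formula yields
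\begin{equation}\label{chartsum}
Z_{p,k}(u,\omega)=\sum_{\text{charts}}\int_{P'}\vartheta(\theta)\dif\theta.
\end{equation}
If $V_n(R)>0$, then some $P'$ has positive measure. If $\omega>0$, then $\vartheta>0$ by \eqref{nubound}. Together these give $Z_{p,k}(u,\omega)>0$.

\paragraph{The local estimate.}
By the theorems of Lusin and Egorov, $P'$ is, up to a null set, a countable disjoint union of compact sets $K$ with the following properties.
\begin{itemize}
\item[(a)] The functions $\nabla\varphi_j$ and $\D\varphi_j$ are continuous on $K$.
\item[(b)] The first order expansions of $\partial\varphi_j$ and the second order expansions of $\varphi_j$ at $\theta$ hold uniformly for $\theta\in K$.
\item[(c)] $\dist(s,P')=o(\|s-\theta\|)$ as $s\to\theta$, uniformly for $\theta\in K$.
\end{itemize}
Let $\rho=\min\{d,w\}$ on $X$ and $\rho=0$ outside $X$. This function is continuous on $\R^n$.

\begin{prop}\label{local}
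The function $\vartheta$ is continuous on $K$. For $\theta_0\in K$ and $\eta>0$, there are a neighborhood $U$ of $\theta_0$ in $K$ and a compact set $D\subset\bigcap_{\theta\in U}D_\theta$ such that
\begin{itemize}
\item[(i)] $\rho(\Psi(\theta,z))\le\eta$ for $\theta\in U$ and $z\in D_\theta\setminus D$;
\item[(ii)] for every Borel set $B\subset U$, both $\Zup(\Psi(B\times D))$ and $\Zlo(\Psi(B\times D))$ differ from $\int_B\vartheta\dif\theta$ by at most $\eta V_k(B)$.
\end{itemize}
\end{prop}

\begin{proof}
Let $D=\{z:\rho(\Psi(\theta_0,z))\ge\eta'\}$, where $0<\eta'<\eta$. By (a), the inclusion $D\subset D_\theta$ and property (i) hold for $\theta\in K$ near $\theta_0$. Define $\mu_{\theta,D}$ and $\vartheta_D(\theta)$ like $\mu_\theta$ and $\vartheta(\theta)$, with $z$ restricted to $D$. By \eqref{nusub} and \eqref{nubound},
\[
0\le\vartheta(\theta)-\vartheta_D(\theta)\le C\Big(\int_{\R^{n-k}\setminus D}f(\theta,z)\dif z\Big)^\alpha,
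\]
with $C$ independent of $\theta\in K$ and $D$. The plane of the leaf of $\theta_0$ meets $\bd X$ in an $\cH^{n-k}$-null set. So, by bounded convergence, the last integral is continuous at $\theta_0$. Its value at $\theta_0$ tends to zero with $\eta'$. Also, $\vartheta_D$ is continuous at $\theta_0$, because the ratios $f(\theta,z)/f(\theta_0,z)$ and $q_{\theta,z}(s)/q_{\theta_0,z}(s)$ tend to $1$ uniformly for $z\in D$ and $s\ne0$. Hence $\vartheta$ is continuous at $\theta_0$. Fix $\eta'$ so that $\vartheta(\theta_0)-\vartheta_D(\theta_0)<\eta/3$.

Write $q_z=q_{\theta_0,z}$. These forms are uniformly positive definite for $z\in D$. Let $\lambda>1$ and $0<\sigma<1$, and let $V$ be a small closed ball centered at $\theta_0$. By (c), for each $s\in V$ we can choose $s'\in P'$ with $\|s'-s\|\le\sigma\dist(s,K)$. For $\theta\in K\cap V$ and $z\in D$, put $x=\Psi(\theta,z)$ and $x'=\Psi(s',z)$. If $V$ is small enough, then (a), (b) and \eqref{taylor} show that $x,x'\in\interior X$ and
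\[
\|x-x'\|\le C\|s-\theta\|,\qquad\big|u(x)-\psi_{s'}(x)-\tfrac12q_z(s-\theta)\big|\le C\sigma\|s-\theta\|^2,
\]
with $C$ independent of $\sigma$. Let $\psi$ be any minorant with $\nabla_y\psi=s$. We have $\psi(x')\le u(x')=\psi_{s'}(x')$, and $x,x'$ have the same $z$-coordinate. Therefore
\[
\psi_{s'}(x)-\psi(x)\ge-\|s'-s\|\,\|x-x'\|\ge-C\sigma\|s-\theta\|^2.
\]
Choosing first $\sigma$ and then $V$ small, we obtain, for all these $s,\theta,z,\psi$,
\begin{equation}\label{compare}
u(x)-\psi_{s'}(x)\le\frac\lambda2\,q_z(s-\theta),\qquad u(x)-\psi(x)\ge\frac1{2\lambda}\,q_z(s-\theta).
\end{equation}

It remains to deal with slopes outside $V$. Choose $U\subset K\cap\interior V$ so small that, for $\theta\in U$, $z\in D$ and $s\notin\interior V$,
\[
q_z(\theta_0-\theta)\le q_z(s-\theta),\qquad\lambda^{-1}\le\frac{f(\theta,z)}{f(\theta_0,z)}\le\lambda,\qquad|\vartheta(\theta)-\vartheta(\theta_0)|<\frac\eta3.
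\]
Let $B\subset U$. In a competitor for $E_m(\mu_{\theta_0,D},B)$, points outside $V$ can be replaced by $\theta_0$ without increasing the integral. If a minorant $\psi$ has $\nabla_y\psi\notin V$, then some convex combination $\psi'$ of $\psi$ and $\psi_\theta$ has $\nabla_y\psi'\in\bd V$, and \eqref{compare} gives
\[
u(x)-\psi(x)\ge u(x)-\psi'(x)\ge\frac1{2\lambda}\,q_z(\theta_0-\theta).
\]
Thus the second inequality in \eqref{compare} holds for such $\psi$ with $\theta_0$ in place of $s$. Taking minima and changing variables, we conclude that, for every $m$,
\[
\lambda^{-p-1}E_m(\mu_{\theta_0,D},B)\le e_m(\Psi(B\times D))\le\lambda^{p+1}E_m(\mu_{\theta_0,D},B).
\]
For $\lambda$ close to $1$, property (ii) follows from \eqref{zadorB}.
\end{proof}

\paragraph{Conclusion.}
Fix one of the sets $K$, and let $\Lambda(K)$ be the union of its leaves. Given $\eta>0$, use compactness to split $K$ into finitely many Borel sets $B_i$, each contained in a neighborhood from Proposition~\ref{local}, with corresponding compact set $D_i$. By (i), the sets $\Psi(B_i\times D_i)$ and $\{\rho\le\eta\}$ cover $\Lambda(K)$. By (ii) and \eqref{small},
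\[
\Zup(\Lambda(K))\le\int_K\vartheta\dif\theta+\eta V_k(K)+\Big(2^p\int_{X\cap\{\rho\le\eta\}}g^pw\dif x\Big)^\alpha.
\]
The last two terms tend to zero with $\eta$. The sets $\Lambda(K)$ from all charts cover almost all of $R$. Countable subadditivity, Lemma~\ref{lowrank} and \eqref{chartsum} now give $\Zup(\interior X)\le Z_{p,k}(u,\omega)$.

For the converse, take finitely many of the sets $K$, from any charts. Split them as above, and choose compact sets $B_i'\subset B_i$. The compact sets $\Psi(B_i'\times D_i)$ lie on disjoint families of leaves. By Lemmas~\ref{leaf} and~\ref{super}, and by (ii),
\[
\Zlo(\interior X)\ge\sum_i\int_{B_i'}(\vartheta-\eta)\dif\theta.
\]
Let the $B_i'$ exhaust the $B_i$ in measure, let $\eta\to0$, and then let the finite family exhaust all the sets $K$. This gives $\Zlo(\interior X)\ge Z_{p,k}(u,\omega)$. Finiteness follows from \eqref{small}, and Theorem~\ref{dominated} is proved.

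\section{Proof of Theorem \ref{pointwise}}
We first prove an interior estimate by reducing it to finitely many $k$-dimensional sections. On these we use the net construction of Dudley \cite{Du} and of Bronshtein and Ivanov \cite{BI}.

\begin{lema}\label{interior}
There are $r,C>0$, depending only on $n$, with the following property. Let $v:B^n\to[0,1]$ be continuous, convex and of rank at most $k$, and let $0<\eta\le1$. Then there are at most $C\eta^{-k/2}$ affine functions, each supporting $v$ at an interior point, whose maximum is within $\eta$ of $v$ on $rB^n$.
\end{lema}

\begin{proof}
Write $M(x)=M(x,0)$, formed with $v$ extended by $+\infty$. We claim that if $\|x\|\le\frac14$, then $M(x)$ contains a centered $(n-k)$-ball of radius $r_1=2^{-n-1}/\sqrt n$.

We may assume that $k<n$. Let $H$ be a $(k+1)$-dimensional subspace, and put $x_0=x$. As long as $x_i\in\interior B^n$, the set $M(x_i)\cap H$ is not $\{0\}$. Let $y_i$ be a longest vector in it. The segment $[x_i-y_i,x_i+y_i]$ has an endpoint beyond which it cannot be prolonged as a segment on which $v$ is affine. Call this endpoint $x_{i+1}$.

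An affine function supporting $v$ at $x_i$ agrees with $v$ on this segment, and hence on $x_{i+1}+M(x_{i+1})$. Taking midpoints with the other endpoint, we find that $M(x_{i+1})\subset2M(x_i)$. Since $M(x_{i+1})$ contains no non-zero multiple of $y_i$, the dimension of $M(x_i)\cap H$ drops at each step. So the process reaches $\bd B^n$ in at most $k+1\le n$ steps. As $\|y_i\|\le2^i\|y_0\|$, we get $\|y_0\|\ge2^{-n-1}$.

By John's theorem, there is a possibly degenerate centered ellipsoid with $\cE\subset M(x)\subset\sqrt n\,\cE$. Taking for $H$ the span of its $k+1$ shortest principal axes, we see that at least $n-k$ semiaxes have length at least $r_1$. This proves the claim.

By compactness of the Grassmannian, every $(n-k)$-dimensional subspace has a complementary coordinate subspace $E$ such that the projection onto it along $E$ has norm at most $C$. Hence, if $r$ is small and $\|x\|\le r$, there are a $k$-dimensional coordinate subspace $E$ and a point $a\in E\cap\frac12B^n$ with $2(a-x)\in M(x)$. For each minorant $\psi$ of $v$, the function $v-\psi$ is affine and non-negative on $[x,2a-x]$. Therefore
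\begin{equation}\label{harnack}
(v-\psi)(x)\le2(v-\psi)(a).
\end{equation}

Fix $E$, with orthogonal projection $\pi$. For $a\in E\cap\frac12B^n$, choose $\xi_a\in\partial v(a)$. Let $\psi_a$ be the corresponding supporting function, and put $\zeta_a=a+\pi\xi_a$. Since $\|\xi_a\|\le2$, the set of all $\zeta_a$ contains a $\sqrt\eta$-net of at most $C\eta^{-k/2}$ points $\zeta_b$. Moreover,
\[
(v-\psi_b)(a)\le(\xi_a-\xi_b)\cdot(a-b)\le\tfrac14\|\zeta_a-\zeta_b\|^2.
\]
By \eqref{harnack}, the functions $\psi_b$ obtained from all $E$ have the required property.
\end{proof}

The next estimate counts Macbeath regions near $\bd X$. Its exponent is $(n-1)/2$ rather than $n/2$, and this determines the threshold for $p$. The use of polarity to count Macbeath regions follows Arya, Arya, da Fonseca and Mount \cite{AAFM}. Inequality \eqref{carlier} below is Carlier's \cite{Ca}.

\begin{lema}\label{count}
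For $t>0$, let $Y_t=\{x:t/2\le d(x)\le3t\}$. Then
\[
\int_{Y_t}\frac{\dif x}{V_n(M(x,t))}\le Ct^{-\frac{n-1}2}.
\]
\end{lema}

\begin{proof}
For $x\in Y_t$, consider the approximate subdifferential
\[
\partial_tu(x)=\{\xi:\ u(x')\ge u(x)+\xi\cdot(x'-x)-t\ \text{ for all }x'\}.
\]
It is a convex body with non-empty interior, contained in $(L+2)B^n$. We first show that
\begin{equation}\label{mahler}
V_n(M(x,t))\,V_n(\partial_tu(x))\ge ct^n.
\end{equation}
For this we may assume that $u\ge0=u(x)$. By \cite[Section 23]{Ro}, the support function of $\partial_tu(x)$ is
\[
h(y)=\inf_{\lambda>0}\frac{u(x+\lambda y)+t}\lambda\ge0.
\]
If $h(y)<t/2$, then $u(x+\lambda y)+t<\lambda t/2$ for some $\lambda$. Necessarily $\lambda>1$, and so $u(x+y)<t/2$. Hence $M(x,t)$ contains every $y$ with $h(y)+h(-y)<t/2$. By John's theorem, $\partial_tu(x)$ contains a translate of a centered ellipsoid $\cE$ and lies in a translate of $n\cE$. Thus $M(x,t)$ contains the polar of $\cE$ scaled by $t/(4n)$, which proves \eqref{mahler}.

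It now suffices to show that the set
\[
\Pi=\{(x,\xi):\ x\in Y_t,\ \xi\in\partial_tu(x)\}\subset\R^{2n}
\]
has volume at most $Ct^{(n+1)/2}$. If $x\in Y_t$, one of the $2n$ points $x\pm4\sqrt n\,t\,\mathbf e_i$ lies outside $X$, where $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis. We treat the part of $\Pi$ where $x+4\sqrt n\,t\,\mathbf e_n\notin X$, the other parts being alike. Write $x=(a,x_n)$ and $\xi=(b,\xi_n)$. For fixed $a$, the variable $x_n$ ranges over an interval of length at most $4\sqrt n\,t$.

Fix $\xi_n\in[-L-2,L+2]$, and put $\varphi(a)=\min_s(u(a,s)-\xi_ns)$. This is a proper, lower semicontinuous convex function on $\R^{n-1}$, and $\xi\in\partial_tu(x)$ implies $b\in\partial_t\varphi(a)$. Let $a_0$ minimize $\varphi+\frac12\|\cdot-(a+b)\|^2$, so that $b_0=a+b-a_0\in\partial\varphi(a_0)$. Adding the two subgradient inequalities gives
\begin{equation}\label{carlier}
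\|a-a_0\|^2=(b_0-b)\cdot(a-a_0)\le t.
\end{equation}
The point $a_0$ depends only on $a+b$, which ranges over a bounded set. So the possible pairs $(a,b)$ have $(2n-2)$-dimensional volume at most $Ct^{(n-1)/2}$. Integrating over $x_n$ and $\xi_n$ completes the proof.
\end{proof}

We can now prove Theorem~\ref{pointwise}. Let $0<\eta\le t$ and $X_t=\{x:t\le d(x)\le2t\}$. Fix $\kappa\le\frac15$ with $5\kappa\sqrt n\le r$, where $r$ is given by Lemma~\ref{interior}. By \eqref{mahler}, Lemma~\ref{mac} applies to $X_t$. Let $x_i$ be the resulting points, and write $M_i=M(x_i,t)$. Concavity of $d$ gives
\[
(1-\kappa)d(x_i)\le d\le(1+\kappa)d(x_i)\qquad\text{on }x_i+\kappa M_i,
\]
so these disjoint sets lie in $Y_t$. By Lemma~\ref{mac}, each contributes at least $(\kappa/2)^n$ to the integral in Lemma~\ref{count}. Their number is therefore at most $Ct^{-(n-1)/2}$.

Choose centered ellipsoids with $\cE_i\subset M_i\subset\sqrt n\,\cE_i$, and minorants $\psi_i$ touching $u$ at $x_i$. The sets $x_i+r\cE_i$ cover $X_t$. By \eqref{osc}, Lemma~\ref{interior} applies to $(u-\psi_i)/t$ on $x_i+\cE_i$ after an affine change of variables. Support at an interior point is global support. Hence $u$ is approximated within $\eta$ on $X_t$ by at most
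\[
Ct^{-\frac{n-1}2}(t/\eta)^{\frac k2}
\]
minorants, all of which are $L$-Lipschitz.

Use this with $t=2^j\tau$ and $\eta=2^{-j\gamma}\tau$, for all $j\ge0$ with $2^j\tau\le\max d$. Let $l$ be the maximum of all the resulting minorants. Their number is at most
\[
C\tau^{-\frac{n-1}2}\sum_j2^{\frac j2(k(1+\gamma)-(n-1))}\le C\tau^{-\frac12\max\{k(1+\gamma),\,n-1\}},
\]
and $u-l\le C\tau(\tau/d)^\gamma$ wherever $d\ge\tau$. A point of $X$ with $d<\tau$ lies within distance $C\tau$ of $\{d=\tau\}$, as one sees by moving it towards a maximum point of $d$. Since $u$ and $l$ are $L$-Lipschitz, we have $u-l\le C\tau$ at such a point. The last assertion of the theorem follows by taking $\tau^{1+\gamma}$ to be a large constant times $m^{-2/k}$.

\section{Proof of Theorem \ref{main}, Theorem \ref{sharp} and the Applications}

\begin{proof}[Proof of Theorem \ref{main} and of Corollaries \ref{exact} and \ref{allp}]
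In case (i) of Corollary~\ref{allp}, choose $\gamma\ge0$ with
\[
\frac{n-k-1}k<\gamma<\frac{1+\beta}p.
\]
Then $d^{-p\gamma}w$ is integrable on $X$. By Theorem~\ref{pointwise}, we can apply Theorem~\ref{dominated} with $g=Cd^{-\gamma}$. Since $w$ is bounded, the case $\beta=0$ is Theorem~\ref{main}. In Corollary~\ref{exact}, the function has rank $k$ by Lemma~\ref{rank}, and $V_n(R)>0$. So the limit is positive.

In case (ii), cover $X$ by finitely many balls whose concentric enlargements by the factor $1/r$ lie in the domain of the extension. Lemma~\ref{interior} shows that Theorem~\ref{dominated} applies with a constant function $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Choose $\gamma$ with $1/p<\gamma<(n-k-1)/k$. Theorem~\ref{pointwise} provides at most $C\tau^{-(n-1)/2}$ minorants whose maximum $l$ satisfies
\[
\int_X(u-l)^pw\dif x\le C\tau^p\int_X\min\{1,(\tau/d)^{p\gamma}\}\dif x\le C\tau^{p+1}.
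\]
This gives the upper bound.

For the lower bound, let $X=B^n$, $\beta>1/(n-1)$ and $r_i=c_0i^{-\beta}$. Since $\sum_ir_i^{n-1}$ is small when $c_0$ is small, we can successively choose unit vectors $a_i\in\{x_1\le-\frac12\}$ such that the angle between $a_i$ and $a_j$ exceeds $2r_j$ for all $j<i$. The caps
\[
C_i=\{x\in B^n:\ x\cdot a_i>\cos r_i\}
\]
then have disjoint closures and lie in $\{x_1<0\}$. Define
\begin{align*}
v(x)&=\big((x_1+1)^2+x_2^2+\dots+x_k^2-3\big)_+^2,\\
u(x)&=v(x)+\sum_i(x\cdot a_i-\cos r_i)_+\qquad\text{for }x\in B^n.
\end{align*}
On $B^n$, the function $v$ vanishes unless $x_1>\frac12$. Thus the summands have disjoint supports, which form a locally finite family in $\interior B^n$. It follows that $u$ is convex, Lipschitz and of rank $k$. The caps contain no points of $R$, so $Z_{p,k}(u,1)=Z_{p,k}(v|_{B^n},1)$. This number is finite by Corollary~\ref{allp}(ii), and positive because $V_n(R)>0$.

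For a minorant $\psi$, the convex set $\{\psi>0\}\cap B^n$ is contained in $\{u>0\}$, and so it meets at most one cap. Hence every $l\in P^c_{(m)}$ is non-positive on at least $m$ of the caps $C_1,\dots,C_{2m}$. Since $\int_{C_i}u^p\dif x\ge c\,r_i^{2p+n+1}$, we obtain
\[
\triangle_p(u,P^c_{(m)},1)\ge c\,m^{1-\beta(2p+n+1)}.
\]
The exponent tends to $-2(p+1)/(n-1)$ as $\beta\to1/(n-1)$. Finally, the condition $p(n-k-1)>k$ is equivalent to $2(p+1)/(n-1)<2p/k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{strict}]
We use Gruber's stability theorem for sums of moments \cite{Gr01}, in the following form. Let $B\subset\R^2$ be Jordan measurable with area $1$, and let $S_m$ be sets of $m$ points with
\[
m^p\int_B\min_{s\in S_m}\|y-s\|^{2p}\dif y\to\delta_{p,2}.
\]
Put $\sigma_m=(2/(\sqrt3m))^{1/2}$. Then, for all but $o(m)$ points $s\in S_m$, exactly six other points of $S_m$ lie within distance $1.1\sigma_m$ of $s$. Up to errors $o(\sigma_m)$, they are the vertices of a regular hexagon with center $s$ and side $\sigma_m$.

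By Lemma~\ref{zador} and Section~\ref{proofdom}, it is enough to show that if $\theta\in P'$ and $\delta_p(\mu_\theta)=\delta_{p,2}I(\mu_\theta)$, then $\hat q_z=q_{\theta,z}/\sqrt{\det q_{\theta,z}}$ is constant on $D_\theta$. Take asymptotically optimal sets $S_m$ for $E_m(\mu_\theta,Q)$. The excess in \eqref{single} is non-negative and tends to zero in $L^1(\mu_\theta)$. Along a subsequence, the sets $S_m$ are therefore asymptotically optimal for $\hat q_z$, for almost every $z\in D_\theta$.

Suppose that $\hat q_z$ is not constant. Since it is continuous on the connected set $D_\theta$, there are two such points $z,z'$ with $\hat q_z\ne\hat q_{z'}$ and $\hat q_{z'}\le1.01\,\hat q_z$. Apply the stability theorem in both Euclidean structures, at a point $s$ that is exceptional for neither. The six neighbors of $s$ for $\hat q_z$ are also its neighbors for $\hat q_{z'}$. Rescaling and passing to a limit, we find three pairwise non-parallel vectors on which both forms equal $1$. Hence $\hat q_z=\hat q_{z'}$, a contradiction.
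\end{proof}

\end{document}
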